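# Randomization Intervals for Differentially Private Vectors and Models through the Star Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomization interval (RI) is a differentially private (DP) bound on the non-private answer to a query. We study RIs that cover all coordinates of an answer at once, such as all predictions of a classifier. We propose **ChainRI**, which reduces this task, for any finite set $H$ of possible answers, to $O(s^3)$ one-dimensional searches and small selections. Here $s$ is the star number of $H$, and the number of coordinates plays no role.

Together with lower bounds, this determines two costs up to a polynomial for every $H$, at constant accuracy and $\epsilon$ and suitably small inverse-polynomial $\delta$. Privately learning a binary class in the realizable setting, with an RI on every prediction, takes $(s+\log^*|H|)^{\Theta(1)}$ examples. For mechanisms that see only a vector of losses, the best RI has slack $(s+2^{\log^*|H|})^{\Theta(1)}$, where slack generalizes rank error. Both tasks are impossible for infinite $H$. As a corollary, the recently refuted log-star conjecture for private learning becomes true when the star number replaces the VC dimension. We make no claim about running time.

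## 1 Introduction

An analyst who receives a private answer needs to know how far it may be from the true one. When the noise depends on the data, this information must itself be released privately. Sun et al. [22] construct such intervals for several scalar queries. Humphries et al. [15] name them randomization intervals and compute one for the median after the estimate has been released. They observe that the exponential mechanism bounds its error in units of utility, whereas the analyst needs a bound in the data domain. They leave other statistics to future work.

In this work, we ask which answers can be given RIs at all, and at what cost. An answer may be a table of related statistics or a trained model, and every entry or prediction should carry an interval. We measure an RI by its *slack*. Slack $k$ means that each interval stays within the range of values its coordinate could take if $k$ records were changed. For the median, the interval then extends at most $k$ ranks on each side.

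There are two obvious approaches. We could compute one RI per coordinate, but the privacy cost grows with the number of coordinates, which may be infinite. We could also select all intervals in one exponential mechanism, but its slack is at least logarithmic in the number $|H|$ of possible answers. For a scalar, approximate DP replaces that logarithm with a function of the iterated logarithm $\log^*|H|$. Such savings do not extend automatically. Stemmer and Tsfadia [21] recently showed that they fail for private learning already at VC dimension two.

We introduce ChainRI, which obtains these savings for every finite answer space at a cost polynomial in its *star number* $s$. This is the largest number of answers that can each be strictly extreme, among those answers, in some coordinate. We prove the following.

- **Queries.** Every query with answers in a finite $H$ has an $(\epsilon,\delta)$-DP RI with failure probability $\beta$ and slack $\mathrm{poly}(s)\,2^{O(\log^*|H|)}\log(1/\beta\delta)/\epsilon$ (Theorem 2). Among mechanisms that see only a loss vector, a polynomial dependence on both $s$ and $2^{\log^*|H|}$ is necessary for every $H$ (Theorem 3).
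- **Models.** Every finite binary class can be privately learned in the realizable setting, with an RI on each prediction, from $\tilde O(s^7\log^*|H|)$ examples. Every class needs $\Omega(s+\log^*|H|)$ examples when $\delta$ is a small inverse polynomial (Theorem 4). Accuracy and privacy parameters are suppressed here.

The main contribution is the reduction behind both upper bounds (Theorem 1). The lower bounds adapt known techniques, which we credit where we use them.

## 2 Background

**Definition 1 (Differential Privacy).** A randomized algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in O]\le e^\epsilon\Pr[M(D')\in O]+\delta$ for all neighbouring inputs $D,D'$ and all events $O$. Datasets are neighbours if they differ by replacing one record.

Privacy parameters add under adaptive composition. Throughout, $\epsilon\le1$, $\beta,\delta<1/2$, and $\log^*$ is taken to be at least $1$. The *sensitivity* of a cost is the most it can change between neighbours. A cost $c$ on $\{0,\dots,N\}$ is *quasi-convex* if $c(j)\le\max(c(i),c(i'))$ whenever $i\le j\le i'$. We use two algorithms that see their input only through the costs.

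**Fact 1 (Exponential Mechanism [17]).** Given costs of sensitivity $\Delta$ on a finite set $\Omega$, an $(\epsilon,0)$-DP algorithm returns, with probability at least $1-\beta$, an element whose cost is within $\frac{2\Delta}{\epsilon}\ln\frac{|\Omega|}{\beta}$ of the minimum.

**Fact 2 (RecConcave [5]).** Given a quasi-convex cost on $\{0,\dots,N\}$ with sensitivity $1$ and minimum $0$, and $\delta>0$, an $(\epsilon,\delta)$-DP algorithm returns, with probability at least $1-\beta$, a point of cost $O\big(9^{\log^*N}\log(1/\beta\delta)/\epsilon\big)$.

### 2.1 Problem Setup

An *answer space* is a set $H\subseteq\mathbb R^X$ with $|H|\ge2$, where $X$ is any set of coordinates. For nonempty $W\subseteq H$, let
$$\mathrm{box}(W)=\prod_{x\in X}\Big[\inf_{h\in W}h(x),\ \sup_{h\in W}h(x)\Big].$$
A *loss* is a function $L:H\to[0,\infty)$, and we write $V_k=\{h:L(h)\le k\}$. Two losses are neighbours if $\|L-L'\|_\infty\le1$.

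**Definition 2 (Simultaneous RI).** An *RI mechanism* for $H$ with slack $k$ is an $(\epsilon,\delta)$-DP algorithm that takes a loss with $V_0\neq\emptyset$ and outputs vectors $l\le o\le u$. With probability at least $1-\beta$,
$$\mathrm{box}(V_0)\subseteq[l,u]\subseteq\mathrm{box}(V_k).$$

For a query $f$ with answers in $H$, let $L(h)$ be the number of records that must change for the answer to become $h$, capped at $k+1$. This is the inverse sensitivity [3], and neighbouring datasets give neighbouring losses. The RI then contains $f(D)$ and has slack $k$ in the sense of the introduction. Similarly, for a utility function of sensitivity $\Delta$, we may take $L(h)$ to be the utility gap from the best answer divided by $2\Delta$.

**Definition 3 (Star Number).** The star number $s=s(H)$ is the supremum of all $m$ for which there are $h_1,\dots,h_m\in H$ and $x_1,\dots,x_m\in X$ such that each $h_i(x_i)$ is the unique largest or the unique smallest of $h_1(x_i),\dots,h_m(x_i)$.

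We always have $s\ge2$. The median has $s=2$, and any $d$ statistics have $s\le2d$. Parities on $d$ bits have $2^d$ coordinates but $s\le d+1$. For binary classes, $s$ equals the star number of Hanneke and Yang [12] or exceeds it by one.

## 3 ChainRI

In this section $H$ is finite. We first restate the task in terms of one-sided claims. We then describe the mechanism and set its parameters. All proofs are deferred to Appendix A.

### 3.1 Claims and Searches

A *claim* is a statement "$h(x)\le t$" or "$h(x)\ge t$". We identify claims that have the same violators in $H$ and discard those that have none. This leaves a finite set $Z$. Let $E(h)\subseteq Z$ be the set of claims that $h$ violates. The *margin* of a claim is
$$g(z)=\min\{L(h):z\in E(h)\}.$$
For $G\subseteq Z$, let $H[G]$ be the set of answers that satisfy all of $G$. We say $G$ *implies* $z$ if every answer in $H[G]$ satisfies $z$.

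> **Simplified Problem:** Find a set $G$ of claims with positive margin that implies every claim with margin greater than $k$.

Given such a $G$, we output $[l,u]=\mathrm{box}(H[G])$ and any $o\in H[G]$. Positive margins give $V_0\subseteq H[G]$. An answer outside $\mathrm{box}(V_k)$ violates a claim that all of $V_k$ satisfies. That claim has margin greater than $k$, so $H[G]\subseteq\mathrm{box}(V_k)$. If a failed run leaves $H[G]$ empty, we output a fixed answer.

ChainRI accesses $L$ only through *searches*. A search specifies a finite set of candidates, each with a cost that is $1$-Lipschitz in $L$ under $\|\cdot\|_\infty$. It is *$\lambda$-accurate* if the returned candidate has cost within $\lambda>0$ of the minimum. There are two kinds.

- A *line search* has candidates $\{0,\dots,N\}$ with $N\le|H|$. For every $L$, its cost is quasi-convex with minimum $0$.
- A *small search* has at most $2^{O(s^3\log s)}$ candidates.

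### 3.2 RI Mechanism Design

Claims $z_1,\dots,z_m$ and answers $h_1,\dots,h_m$ form a *matching* if $h_i$ violates $z_j$ exactly when $i=j$. They form a *co-matching* if $h_i$ satisfies $z_j$ exactly when $i=j$. In either case $h_i$ is strictly extreme in the coordinate of $z_i$, so $m\le s$.

For $A\subseteq Z$ and $B\subseteq H$, let $\rho(A,B)$ be the size of the largest matching between $A$ and $B$ plus the size of the largest co-matching. If both sets are nonempty, then $1\le\rho(A,B)\le2s$. This measure of progress and the next lemma come from Atminas [4].

**Lemma 1 (Covering).**

(a) Every $W\subseteq H$ has a subset of size at most $s$ with the same union of the sets $E(h)$. It also has such a subset with the same intersection.

(b) Every $G\subseteq Z$ has a subset $G'$ of size at most $s$ such that each answer violating a claim of $G$ violates a claim of $G'$. The same holds with "satisfying" in place of "violating".

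A *chain* of $(A,B)$ is a maximal nested subfamily $\emptyset=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_N$ of $\{\emptyset\}\cup\{E(h)\cap A:h\in B\}$. Knowing one position on a chain lets us reduce $\rho$.

**Lemma 2 (Splitting).** Fix a chain of $(A,B)$, an index $t$, and a nonempty $A'\subseteq A\setminus C_t$. If $t<N$, assume that $A'$ is contained in or disjoint from $C_{t+1}$. Let $B^*$ be the set of $h\in B$ that violate a claim of $A'$ and, if $t<N$, have $C_{t+1}\not\subseteq E(h)$. Then $B^*$ is a union of at most $2s$ nonempty sets $B'$, each with $\rho(A',B')\le\rho(A,B)-1$.

A direct recursion on Lemma 2 would create up to $(2s)^{2s}$ subproblems and spend privacy budget on each. We instead advance all of them together. We maintain at most $s$ sets of claims, called *cells*. Each cell has a list of *groups* of answers that might still refute one of its claims. The lists are long, but by Lemma 1 it suffices to search $s$ chains per cell.

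Let $J=(2s+6)\lambda$. To decide which claims to keep, we use the cost
$$\Phi(G)=\max\Big\{0,\ \max_{z\in G}\big(J-g(z)\big),\ \max_{z\text{ not implied by }G}\big(g(z)-J\big)\Big\},$$
ignoring empty maxima. Thus $\Phi(G)\le r$ means that $G$ has margins at least $J-r$ and implies every claim with margin above $J+r$.

**The mechanism.** Start with the single cell $Z$, whose only group is $H$. Repeat the following round $2s$ times. Steps 1–4 are carried out separately for each cell $A$.

1. **Build chains.** For each group $B$, fix a chain $C^B_0,\dots,C^B_{N_B}$ of $(A,B)$. Let $q_B(t)$ be the largest margin in $C^B_t$, with $q_B(0)=0$ and $q_B(N_B+1)=\infty$. For a collection $I$ of groups, let
$$e_I(z)=\min\{q_B(t):B\in I,\ z\in C^B_t\},$$
where $\min\emptyset=\infty$. Write $e(z)$ when $I$ contains all groups of the cell.

2. **Choose chains.** Run a small search over collections $I$ of at most $s$ groups, with cost
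$$\max\Big\{0,\ \max_{z:\,e(z)<\infty}\min\big(e_I(z)-2\lambda,\ 2\lambda-e(z)\big)\Big\}.$$

3. **Cut.** For each $B\in I$, run a line search with cost
$$\max\{0,\ q_B(t)-5\lambda,\ 5\lambda-q_B(t+1)\}.$$
Let $R$ be the union of the returned sets $C^B_t$.

4. **Classify.** For *every* group $B$, let $t_B$ be the largest index with $C^B_{t_B}\subseteq R$. If $t_B<N_B$, call $C^B_{t_B+1}$ a *pivot*. Partition $A\setminus R$ into nonempty classes according to membership in the pivots.

5. **Choose cells.** Run one small search over collections of at most $s$ classes, taken from all cells. The cost of a collection is the minimum of $\Phi(G)$ over sets $G$ of at most $s$ claims in its union. The chosen classes become the new cells. The groups of a new cell $A'$ come from applying Lemma 2, with $t=t_B$, to each group $B$ of its parent cell.

Finally, output the union of the cells.

**Theorem 1.** *For every finite $H$, ChainRI makes at most $2s^3$ line searches and $2s(s+1)$ small searches. If they are all $\lambda$-accurate, its output solves the simplified problem with $k=7s\lambda$.*

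### 3.3 Hyperparameter Selection

We give half of the budget to each kind of search. A line search uses Fact 2 with privacy parameters $\epsilon/(4s^3)$ and $\delta/(2s^3)$. A small search uses Fact 1 with parameter $\epsilon/(4s(s+1))$. Each search is allowed failure probability $\beta/(4s^3)$. With probability at least $1-\beta$, all searches are then $\lambda$-accurate for
$$\lambda=O\Big(\big(s^5+s^3\,9^{\log^*|H|}\big)\frac{\log(s/\beta\delta)}{\epsilon}\Big).$$
Everything else is post-processing, so composition and Theorem 1 give the following.

**Theorem 2.** *For $\delta>0$, every finite $H$ has an RI mechanism with slack*
$$O\Big(\big(s^6+s^4\,9^{\log^*|H|}\big)\frac{\log(s/\beta\delta)}{\epsilon}\Big).$$

Like the mechanism of [15], ChainRI can be run with the budget left over after an estimate has been released.

## 4 Optimality and Learning

The next theorem holds for each answer space individually. Let $b(H)$ be the number of distinct boxes of nonempty subsets of $H$.

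**Theorem 3.** *Fix $\epsilon=1$ and $\beta=1/10$. Suppose $H$ has an RI mechanism with integer slack $k$.*

*(a) If $\delta\le1/10$, then $H$ is finite and $k+1=\Omega(2^{\log^*|H|})$.*

*(b) If $\delta\le1/(10s)$, then $k+1=\Omega(s^{1/4})$.*

*(c) If $\delta=0$, the optimal $k+1$ is $\Theta(\log b(H))$, and $\max(|H|,2^s-1)\le b(H)\le(|H|+1)^s$.*

For inverse-polynomial $\delta\le1/(10s)$, the optimal slack is therefore $(s+2^{\log^*|H|})^{\Theta(1)}$. This concerns mechanisms that see only the loss, as in Definition 2. We do not prove part (a) for mechanisms tailored to a single query. Our result for models has no such restriction.

**Definition 4 (Learning with RIs).** Let $H\subseteq\{0,1\}^X$. A *certified learner* receives $n$ independent examples from an unknown distribution $P$, labelled by an unknown $h^*\in H$. It outputs $l\le o\le u$ in $\{0,1\}^X$. With probability at least $1-\beta$, we require $l\le h^*\le u$ everywhere and $P(l\ne u)\le\alpha$.

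Thus the published model certifies its own predictions on all but an $\alpha$ fraction of inputs. Privacy must hold for all datasets, realizable or not.

**Theorem 4.** *Let $H$ be a binary class.*

*(a) If $H$ is finite, $0<\alpha<1/2$ and $\delta>0$, there is an $(\epsilon,\delta)$-DP certified learner with $o\in H$ and*
$$n=\tilde O\Big(\frac{s^7\log^*|H|}{\alpha\epsilon}\Big).$$
*With probability at least $1-\beta$, its RI also contains every hypothesis consistent with the sample. Here $\tilde O$ hides factors polylogarithmic in $s,\log^*|H|,1/\alpha,1/\beta,1/\epsilon,1/\delta$.*

*(b) Fix $\alpha=\beta=1/16$ and $\epsilon=0.1$, and let $\delta\le c/(n^2\log n)$ for a small absolute constant $c$. If $H$ has an $(\epsilon,\delta)$-DP certified learner, then $H$ is finite and $n=\Omega(s+\log^*|H|)$.*

The log-star conjecture asserted that $\mathrm{poly}(\mathrm{VC},\log^*\mathrm{Ldim})$ examples suffice for ordinary private learning, where Ldim is the Littlestone dimension. It is false [21], but its analogue for the star number holds.

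**Corollary 5.** *For $\delta>0$, every binary class with finite $s$ and $\mathrm{Ldim}$ has a proper $(\epsilon,\delta)$-DP learner in the realizable setting that uses $\tilde O(s^7\log^*(\mathrm{Ldim})/(\alpha\epsilon))$ examples.*

## 5 Concluding Remarks

We have reduced simultaneous RIs over any finite answer space to a few one-dimensional searches and small selections. In both of our settings, the star number and the number of answers determine the cost up to a polynomial. The exponents of $s$ in our upper and lower bounds are far apart. Finding the right exponents, and efficient implementations for specific answer spaces, remains open.

## A Proofs

### A.1 Proof of Lemma 1

Take a minimal subset of $W$ with the same union. Each member violates a claim that no other member violates. These pairs form a matching, so there are at most $s$ of them. For the intersection, apply this argument to the sets $Z\setminus E(h)$, which gives a co-matching. Part (b) is the same argument with claims and answers exchanged. ∎

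### A.2 Proof of Lemma 2

Neither term of $\rho$ increases when we pass to subsets. For $p\in B$, $a\in A$ and $B'\subseteq B$, there are two ways to force a strict decrease.

(i) Suppose $p$ satisfies all of $A'$ and violates $a$, while all of $B'$ satisfies $a$. Then $(a,p)$ extends any matching between $A'$ and $B'$ to a larger one between $A$ and $B$.

(ii) Suppose $p$ violates all of $A'$ and satisfies $a$, while all of $B'$ violates $a$. Then $(a,p)$ extends any co-matching in the same way.

For $j\ge1$, choose $p_j\in B$ with $E(p_j)\cap A=C_j$.

*Case 1: $t<N$ and $A'\cap C_{t+1}=\emptyset$.* Every $h\in B^*$ satisfies a claim of $C_{t+1}$. By Lemma 1(b), at most $s$ such claims suffice for all of $B^*$. For each of them, form the set of members of $B^*$ that satisfy it. Observation (i) applies with $p=p_{t+1}$.

*Case 2: $t=N$ or $A'\subseteq C_{t+1}$.* Let $h\in B^*$ and $Y=E(h)\cap A$. Suppose $C_t\subseteq Y$. The inclusion is strict because $Y$ meets $A'$, so maximality of the chain gives $t<N$. The definition of $B^*$ gives $Y\ne C_{t+1}$, so maximality also gives $Y\not\subseteq C_{t+1}$.

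Hence each $h\in B^*$ either satisfies a claim of $C_t$, in which case $t\ge1$, or violates a claim of $A\setminus C_{t+1}$, with $t<N$. By Lemma 1(b), the first kind is covered by at most $s$ sets to which (i) applies with $p=p_t$. The second kind is covered by at most $s$ sets to which (ii) applies with $p=p_{t+1}$.

In both cases, discard the empty sets. ∎

### A.3 Proof of Theorem 1

**The searches are valid.** Whatever the searches return, Lemma 2 applies in Step 5. Indeed, a class avoids $C^B_{t_B}\subseteq R$ and lies inside or outside each pivot. After $r$ rounds, each cell $A$ therefore has at most $(2s)^r$ groups, and each group $B$ satisfies
$$\rho(A,B)\le2s-r.\tag{1}$$

Let $T=(2s)^{2s}$. Step 2 has at most $(T+1)^s$ candidates.

A class in Step 4 is the part of $A\setminus R$ that lies in the intersection of some pivots and outside the union of the others. Each pivot has the form $E(h)\cap A$. By Lemma 1(a), at most $s$ pivots determine this intersection and at most $s$ determine this union. So a cell has at most $(T+1)^{2s}$ classes, and Step 5 has at most $(s(T+1)^{2s}+1)^s=2^{O(s^3\log s)}$ candidates.

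All costs are built from values of $L$ and constants by minima, maxima, negation and shifts. The infinite terms do not depend on $L$. Hence all costs are $1$-Lipschitz. The cost in Step 3 is the maximum of a nondecreasing and a nonincreasing function, so it is quasi-convex. It vanishes at the largest $t$ with $q_B(t)\le5\lambda$.

Each round makes at most $s^2$ line searches and $s+1$ small searches, which gives the stated counts. From now on, assume all searches are $\lambda$-accurate.

**Claim 1.** *In every cell, all claims in $R$ have margin at most $6\lambda$, and $R$ contains every $C^B_t$ with $q_B(t)=0$.*

*Proof.* The index $\hat t$ returned for a group $B'\in I$ satisfies
$$q_{B'}(\hat t)\le6\lambda\quad\text{and}\quad q_{B'}(\hat t+1)\ge4\lambda.\tag{2}$$
This proves the first statement.

For each group $B$, let $K_B$ be the last member of its chain with $q_B\le2\lambda$. Then $e(z)\le2\lambda$ exactly when $z\in\bigcup_BK_B$. Each nonempty $K_B$ has the form $E(h)\cap A$, so by Lemma 1(a) at most $s$ groups give the same union. That collection has cost $0$ in Step 2. The returned collection $I$ therefore has cost at most $\lambda$.

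Now let $z\in C^B_t$ with $q_B(t)=0$. Then $e(z)=0$, so $\min(e_I(z)-2\lambda,2\lambda)\le\lambda$, and thus $e_I(z)\le3\lambda$. This means that $z\in C^{B'}_{t'}$ for some $B'\in I$ with $q_{B'}(t')\le3\lambda$. By (2), $t'\le\hat t$, so $z\in R$. ∎

**Claim 2.** *After each round, every zero-loss answer that violates a claim of a cell belongs to a group of that cell.*

*Proof.* This holds initially. Suppose $L(h)=0$ and $h$ violates a claim of a new cell $A'$. By induction, $h$ lies in a group $B$ of the parent cell.

If $t_B<N_B$ and $C^B_{t_B+1}\subseteq E(h)$, then $q_B(t_B+1)=0$. Claim 1 would give $C^B_{t_B+1}\subseteq R$, contradicting the choice of $t_B$. So $h$ lies in the set $B^*$ of Lemma 2, and hence in a group of $A'$. ∎

**Claim 3.** *After $r$ rounds, the union of the cells contains a set $G$ with $|G|\le s$ and $\Phi(G)\le r\lambda$.*

*Proof.* For $r=0$, apply Lemma 1(b) to $\{z:g(z)\ge J\}$. The resulting subset implies all of these claims, so its cost is $0$.

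Suppose $G$ is such a set after $r\le2s-1$ rounds. Its margins are at least $J-r\lambda\ge7\lambda$, so by Claim 1 none of its claims is cut. It therefore lies in the union of at most $s$ classes. The minimum cost in Step 5 is thus at most $r\lambda$, and the returned collection costs at most $(r+1)\lambda$. ∎

After $2s$ rounds no groups remain, by (1) and the fact that nonempty sets have $\rho\ge1$. By Claim 2, every output claim has positive margin. By Claim 3, the output implies every claim with margin greater than $J+2s\lambda=(4s+6)\lambda\le7s\lambda$. ∎

### A.4 Proof of Theorem 4(a)

We use two further results.

**Fact 3 (Interior Point; [9], as stated in [19, Theorem 8]).** Given $n_{\rm IP}=O\big(\epsilon^{-1}\log^*N\,\log^2(\log^*N/\beta\delta)\big)$ points of $\{0,\dots,N\}$, an $(\epsilon,\delta)$-DP algorithm returns a point between their minimum and maximum with probability at least $1-\beta$.

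**Fact 4 (Relative Approximation [16, 13]).** Consider a family of sets of VC dimension $d$ and parameters $\eta,K\in(0,1)$. With probability at least $1-\beta$, a sample of size $O\big((d\log(2/K)+\log(1/\beta))/(\eta^2K)\big)$ estimates the probability $p$ of every set in the family within $\eta\max(p,K)$.

Set $\lambda=\alpha/(8s^2)$ and $K=9s\lambda$. Let $\mathrm{err}(h)=P(h\ne h^*)$, and define
$$L(h)=\max\{0,\ \min(\mathrm{err}(h),K)-\lambda\}.$$
For a block $S$ of examples, define $L_S$ in the same way from the empirical error.

A shattered set of size $d$ gives $s\ge d$, so the VC dimension is at most $s$. Apply Fact 4 with $\eta=\lambda/(4K)=1/(36s)$. A block of size $\tilde O(s^4/\alpha)$ then estimates every $\min(\mathrm{err}(h),K)$ within $\lambda/4$, so
$$\|L_S-L\|_\infty\le\lambda/4.\tag{3}$$
We choose the block size so that these estimates hold for all blocks below with probability at least $1-\beta/2$. We run ChainRI on $L$, giving each search its own examples and failure probability $\beta/(8s^3)$.

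*Line searches.* Following [19], compute an exact minimizer under $L_S$ for each of $n_{\rm IP}$ blocks, and release an interior point of these minimizers. Each has cost $0$ under its own $L_S$, and so cost at most $\lambda/4$ under $L$. By quasi-convexity, so does any interior point.

*Small searches.* Apply the exponential mechanism to the costs under $L_S$, which have sensitivity $1/|S|$. A block of size $\tilde O(s^5/(\alpha\epsilon))$ makes its error at most $\lambda/2$. By (3), the result is $\lambda$-accurate under $L$.

The searches use $\tilde O(s^7\log^*|H|/(\alpha\epsilon))$ examples in total. Each example is read by only one search, which is $(\epsilon,\delta)$-DP given the earlier outputs. The learner is therefore $(\epsilon,\delta)$-DP.

By Theorem 1, with probability at least $1-\beta$ the RI contains $V_0$ and lies in $\mathrm{box}(V_{7s\lambda})$. The set $V_0$ contains $h^*$. It also contains every hypothesis consistent with the sample, since such a hypothesis has error at most $\lambda/4$.

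Every member of $V_{7s\lambda}$ has error at most $8s\lambda$. If $l(x)\ne u(x)$, some member violates the claim that the label of $x$ is $h^*(x)$. By Lemma 1(a), at most $s$ fixed members account for all such violations. Hence $P(l\ne u)\le8s^2\lambda=\alpha$. ∎

## B Lower Bound Analysis

### B.1 Proof of Theorem 3(a)

Call nondecreasing sequences $a,a'\in\{1,\dots,N\}^m$ *interleaved* if $a_j\le a'_{j+1}$ and $a'_j\le a_{j+1}$ for all $j<m$. Let $N_0=2$ and $N_{i+1}=2^{(i+6)N_i}$. The numbers $M_i=2(i+7)N_i$ satisfy $M_{i+1}\le2^{M_i}$, so $\log^*N_i\le i+O(1)$.

The next lemma is essentially the lower bound of Cohen et al. [9], which builds on [7]. We include a proof to fix the parameters.

**Lemma 3.** *For $N=N_r$ and $m=2^r$, no algorithm that is $(1,1/10)$-DP for interleaved sequences outputs a point of $[a_1,a_m]$ with probability at least $9/10$ on every input.*

*Proof.* We turn an algorithm for $(N_{i+1},2m)$ into one for $(N_i,m)$. View the larger domain as strings of length $N_i$ over $2^{i+6}$ letters, ordered lexicographically. Draw a uniform string $y$. Let $y^-(t)$ and $y^+(t)$ be the least and greatest strings that share its first $t$ letters. Run the given algorithm on
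$$y^-(a_1),\dots,y^-(a_m),\ y^+(a_m),\dots,y^+(a_1).$$
Return the length of the common prefix of its output and $y$, or $1$ if that length is $0$.

For each $y$, interleaved inputs give interleaved sequences, so privacy is preserved. An interior output shares at least $a_1$ letters with $y$. The sequence does not depend on letter $a_m+1$ of $y$, so the output shares more than $a_m$ letters with probability at most $2^{-i-6}$.

After $r$ steps we have an algorithm for $(2,1)$ with failure probability at most $1/10+1/32<0.14$. Its two inputs are interleaved, so privacy requires $0.86\le0.14e+0.1$. This is false. ∎

Suppose $|H|\ge2^N$. We construct claims $z_1,\dots,z_N$ and answers $h_1,\dots,h_N$ such that $h_i$ satisfies $z_1,\dots,z_{i-1}$ and violates $z_i$. Start with $2^N$ answers. At step $i$, split the current answers into two nonempty parts by a threshold in one coordinate. Let $z_i$ describe the larger part, take $h_i$ from the other part, and continue with the larger part.

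Now let $N=N_r$, and suppose $m=2^r\ge2k+2$. Put $c=m/2$. For a sequence $a$, let $L_a(h_i)$ be the least $j\in\{0,\dots,k\}$ with $a_{c-j}\le i\le a_{c+j}$. All losses not defined by this rule equal $k+1$. Interleaved sequences give neighbouring losses.

Run the RI mechanism on $L_a$, and return the least $i$ such that some vector in $[l,u]$ violates $z_i$, or $1$ if there is none. On success, $i\le a_c$ because $h_{a_c}\in V_0$. Also $i\ge a_1$, because all of $V_k$ satisfies the claims before $z_{a_1}$. This contradicts Lemma 3.

Hence $2k+2>2^r$ whenever $|H|\ge2^{N_r}$, which proves part (a). ∎

### B.2 Proof of Theorem 3(b)

We use the fingerprinting code of [6], in the manner of [8]. Let $n=k+1$. We may assume $n\le s-2$, so $\delta\le1/(2n)$. Take $h_i,x_i$ from Definition 3, and let $w=\lfloor(s-1)/(n+1)\rfloor$.

Randomly assign the first $w(n+1)$ indices to types $0,\dots,n$, with $w$ indices of each type. Form a dataset whose $j$th record, for $1\le j\le n$, is the set of indices of type at least $j$. For each assigned index $i$, let $L(h_i)$ be the number of records containing $i$. Let $L(h_s)=0$, and give all other answers loss $n$. Replacing a record gives a neighbouring loss.

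Let $p_t$ be the fraction of indices $i$ of type $t$ with $h_i(x_i)\notin[l(x_i),u(x_i)]$. On success, $p_0=0$, since those answers have loss $0$. Also $p_n=1$, since those answers are outside $V_k$ and are strictly extreme in their own coordinates. So for some fixed $j$,
$$\Pr[p_j-p_{j-1}\ge1/n]\ge0.9/n.$$

Now replace record $j$ by the empty set. Given the new dataset, the indices of type $j$ are a uniform half of those of types $j-1$ and $j$. By Hoeffding's inequality for sampling without replacement, the same event has probability at most $e^{-w/(2n^2)}$. Privacy gives
$$0.9/n\le e\cdot e^{-w/(2n^2)}+1/(2n).$$
Thus $w\le2n^2\ln(7n)$, and so $s=O(n^4)$. ∎

### B.3 Proof of Theorem 3(c)

For the lower bound, let $L_W$ be $0$ on $W$ and $k+1$ elsewhere. On this loss, the mechanism outputs exactly $\mathrm{box}(W)$ with probability at least $0.9$. Each $L_W$ is within $k+1$ steps of the zero loss. Summing over distinct boxes gives $0.9\,b(H)e^{-(k+1)}\le1$.

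For the upper bound, let $G_W$ be the set of claims satisfied by all of $W$. It depends only on $\mathrm{box}(W)$. Apply Fact 1 to these $b(H)$ candidates with the cost $\Phi$, now using $\lambda=2\ln(10\,b(H))$ and $J=2\lambda$. The set $W=\{h:L(h)<J\}$ gives cost $0$. Any candidate of cost at most $\lambda$ solves the simplified problem with slack $3\lambda$.

Distinct singletons have distinct boxes, and so do distinct nonempty subsets of the answers in Definition 3. Finally, $\bigcup_{h\in W}E(h)$ determines $\mathrm{box}(W)$, so Lemma 1(a) gives $b(H)\le(|H|+1)^s$. ∎

### B.4 Proof of Theorem 4(b) and Corollary 5

Take $h_1,\dots,h_m$ and $x_1,\dots,x_m$ as in Definition 3, for any finite $m$ with $2\le m\le s$. Let $P$ be uniform on $x_1,\dots,x_{m-1}$. On these points, $h_i$ differs from $h_m$ only at $x_i$. Let $F_i$ be the event $l(x_i)=u(x_i)=h_m(x_i)$.

Under target $h_m$, the average probability of $F_i$ is at least $(15/16)^2\ge7/8$. Under target $h_i$, its probability is at most $1/16$. The two samples differ only if $x_i$ is drawn, which has probability at most $n/(m-1)$. Hence $n\ge\frac{13}{16}(m-1)$. So $s$ is finite and $n=\Omega(s)$.

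Next we use a standard balanced-split argument [14, 12]. Let $W\subseteq H$ be finite with $|W|\ge2$. For each coordinate on which $W$ disagrees, consider the claim of a majority label. At most one member of $W$ satisfies all these claims. By Lemma 1(b) applied to $W$, one claim is violated by at least $(|W|-1)/s$ members. Both labels at that coordinate therefore occur at least $|W|/(2s)$ times.

Recursing on both sides builds a complete mistake tree of depth $\lfloor\log|W|/\log(2s)\rfloor$. The largest depth of such a tree is Ldim, so
$$\log|H|\le(\mathrm{Ldim}+1)\log(2s),\qquad \log^*|H|\le\log^*\mathrm{Ldim}+\log^*s+O(1).\tag{4}$$

The output $o$ of a certified learner has error at most $\alpha$ with probability at least $1-\beta$. Alon et al. [2] prove that any learner with $\alpha=\beta=1/16$, $\epsilon=0.1$ and $\delta\le c/(n^2\log n)$ needs $n=\Omega(\log^*\mathrm{Ldim})$ examples. With (4) and $n=\Omega(s)$, this proves Theorem 4(b). Substituting (4) into Theorem 4(a) proves Corollary 5. ∎

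## C Related Work

Sun et al. [22] and Humphries et al. [15] construct RIs for scalar queries. Afzali et al. [1] privately estimate vector-valued functions given black-box access. Our concern is instead to certify each coordinate.

Without privacy, certified learning is the reliable learning of Rivest and Sloan [20], or the perfect selective classification of El-Yaniv and Wiener [10]. Its connection to the star number is known [12, 11]. The impossibility for infinite classes in Theorem 4(b) can also be assembled from [2] and known bounds on class size [11, 23]. What is new there is an upper bound that matches the lower bound up to a polynomial for every class.

For ordinary private learning, the general upper bound is nearly linear in Ldim [18], and this is needed for some classes of VC dimension two [21]. A recent preprint characterizes the sample complexity through a new measure called the stable radius [24]. Bounds with a $\log^*$ dependence were known for particular families, such as thresholds and rectangles [9], and halfspaces and classes of VC dimension one [19]. To our knowledge, none was known in terms of the star number.

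The closest combinatorial work is that of Atminas [4]. He partitions a bipartite graph with no large induced matching or co-matching into parts between which neighbourhoods are nested. Lemma 1 and observations (i) and (ii) in Appendix A.2 follow his argument. His bound on the number of parts is doubly exponential in $s$. ChainRI reaches a polynomial privacy cost by following only the pieces that the data select, and by searching $s$ chains on behalf of exponentially many groups.
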